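# Equal end jumps and a classification of optimal dragging processes in nonlinear fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a harmonic trap drags a particle through a linear medium with minimal mean work, the protocol and the mean trajectory are symmetric under time reversal. We determine what is left of this law in nonlinear media. Particle and medium are described by a finite-dimensional diffusion with smooth coefficients of bounded derivatives, started in a stationary state, and the particle has a constant bare friction. In every such medium, passive or active, each optimal protocol for an overdamped particle begins and ends with jumps of exactly equal magnitude. For an inertial particle coupled to the medium through its position, the same holds for the two delta kicks. We then prove a converse for overdamped, one-dimensional dragging through passive, homogeneous, mirror-symmetric fluids. A protocol and a mean trajectory are a uniform limit of optimal ones if and only if three explicit conditions hold: equal jump magnitudes, the second law, and no gain from ending the process or its mirror image early. In particular, every continuous protocol with end jumps of equal magnitude is such a limit. The fluids we construct have two hidden variables, a configuration-dependent mobility and a small positive temperature. Finally, in every fluid of this class the jump size, as a function of duration, determines the minimal work and obeys a sum rule.

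---

Optimal protocols for microscopic systems usually have to be computed from a detailed model of the environment. Properties shared by the optimal protocols of all environments are valuable because they can be used when no model is available. The standard test case is a particle carried by a harmonic trap over a given distance in a given time. In a viscous liquid, the cheapest protocol moves at constant speed between two equal jumps [1], and inertia adds two opposite delta kicks [2].

Loos, Monter, Ginot and Bechinger [3] found a general principle behind this shape. For linear generalized Langevin equations, optimality is equivalent to the joint time-reversal symmetry of protocol and mean trajectory. They also observed this symmetry in viscous and viscoelastic fluids. Symmetric protocols likewise arise under weak driving [4], and completely monotone memory kernels restrict the shape of the optimum further [5].

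These results rest on linearity, and less is known without it. Numerical optimization yields asymmetric protocols for barrier crossing [6,7] and near walls [8]. Endpoint singularities have been derived for short durations [9,10], in geometric descriptions [11,12] and for linearized dynamics [13]. Interacting particles that each have their own trap have been treated at low noise [14]. To our knowledge, two basic questions remain open. Does any exact part of the symmetry survive in a nonlinear medium with hidden degrees of freedom at finite temperature? If so, is it the only universal property of optimal dragging?

Here we answer both. The symmetry always survives at the two ends of the protocol (Theorem 1). For overdamped dragging through passive, homogeneous, mirror-symmetric fluids, we determine the uniform closure of the set of all optimal processes, with the fluid and its temperature allowed to vary (Theorem 2). For the protocol alone, equality of the jump magnitudes is the only constraint. This solves, up to uniform approximation, the version for fluids of Kalman's inverse question of which controls are optimal [15]. The cost is here fixed by thermodynamics, and the unknown is the material.

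## I. Model setup

We use units in which the trap stiffness $\kappa$, the bare friction $\gamma$ of the particle and $k_B$ equal one. The trap center $\lambda$ moves without feedback from $0$ to $\lambda_f>0$ in the time $t_f$. Let $X\in\mathbb R$ be the particle position, and let $Y\in\mathbb R^n$ collect all other variables. A *medium* is an Itô equation for $Z=(X,Y)$,

$$dZ=[B(Z)+\lambda(t)e]\,dt+\Sigma(Z)\,d\xi ,\qquad e=(1,0,\dots,0), \tag{1}$$

where $\xi$ is a Wiener process. We write the first component of $B$ as $-G$, with $G=X+f(Z)$, so that $-f$ is the force exerted by the medium.

We assume that $B$ and $\Sigma$ are smooth, that all their derivatives of positive order are bounded, and that $\Sigma$ is bounded. The initial law has a finite second moment and is stationary for $\lambda=0$. Detailed balance is not required.

Put $x=\langle X\rangle$. Integration by parts turns the mean work $\int\dot\lambda(\lambda-x)\,dt$ into

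$$W[\lambda]=\frac{\lambda_f^2}{2}-\lambda_f\,x(t_f)+\int_0^{t_f}\lambda\,\dot x\,dt,\qquad \dot x=\lambda-\langle G\rangle . \tag{2}$$

This expression includes the cost of jumps and is defined for all $\lambda\in L^2(0,t_f)$. A protocol is *optimal* if it minimizes it.

A *fluid* is a medium of the form

$$\begin{aligned}dX&=(\lambda-X-\partial_XU)\,dt+\sqrt{2T}\,d\xi_0,\\ dY&=(-M\nabla_YU+T\,\nabla_Y\!\cdot M)\,dt+\sqrt{2TM}\,d\xi',\end{aligned} \tag{3}$$

with independent noises, $T>0$, a potential $U(Z)$ and a symmetric positive definite mobility $M(Z)$. It starts in the Gibbs state $\pi\propto e^{-(U+X^2/2)/T}$ and has two symmetries:

- *Homogeneity.* $U$ and $M$ are invariant under a common shift of $X$ and of those components of $Y$ that are positions.
- *Mirror symmetry.* For some diagonal sign matrix $\mathsf R$, we have $U(-X,\mathsf RY)=U(X,Y)$ and $M(-X,\mathsf RY)=\mathsf RM(X,Y)\mathsf R$.

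The viscous liquid and the Maxwell model of Ref. [3] are fluids. By homogeneity, $X$ is a centered Gaussian of variance $T$ under $\pi$. In particular, $x(0)=0$.

## II. Optimal control in arbitrary media

Denote the end jumps by $\Delta_0=\lambda(0^+)$ and $\Delta_f=\lambda_f-\lambda(t_f^-)$. The symmetry $\lambda(t)+\lambda(t_f-t)=\lambda_f$ of linear media reduces at $t=0^+$ to $\Delta_0=\Delta_f$. Up to sign, this relation does not need linearity.

**Theorem 1.** *(a) In any medium, every optimal protocol, and more generally every critical point of $W$, agrees almost everywhere with a $C^1$ function on $[0,t_f]$. It satisfies*

$$|\Delta_0|=|\Delta_f|,\qquad \dot x(0^+)=\Delta_0,\qquad \dot x(t_f^-)=\Delta_f. \tag{4}$$

*(b) Let the particle instead have mass $m>0$ and velocity $V$, with*

$$dX=V\,dt,\qquad m\,dV=[\lambda-X-V-f(X,Y)]\,dt+\text{noise}.$$

*Assume the same regularity and stationarity, and let the drift of $Y$ and all noise amplitudes be independent of $V$. Admit impulsive protocols as in Appendix A. Then every optimal protocol is a continuous function plus two kicks, $P_0\delta(t)$ and $P_f\delta(t-t_f)$, with $|P_0|=|P_f|$.*

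The proof is given in Appendix A. It starts from the constancy of the Pontryagin Hamiltonian, noted for Fokker–Planck control by Zhong and DeWeese [7]. At intermediate times this Hamiltonian depends on the full state of the medium. We show that the medium drops out at both ends. Stationarity of the initial state gives the value $\Delta_0^2$, and the terminal condition gives $\Delta_f^2$. Equation (4) thus comes from invariance under time translation, which is why it also holds without detailed balance.

## III. Optimal control in passive fluids

We identify a protocol on $(0,t_f)$ with its continuous extension to $[0,t_f]$. Consider a candidate protocol $g\in C[0,t_f]$ and a candidate mean trajectory $a\in H^1(0,t_f)$ with $a(0)=0$. Define

$$E(t)=\int_0^t(g-a-\dot a)\,\dot a\,dt',\qquad w_\pm(t)=\frac{\lambda_f^2}{2}+\int_0^t(g\mp\lambda_f)\,\dot a\,dt' . \tag{5}$$

The function $E$ is the work of the mean force along the mean path, minus the bare viscous loss. The function $w_+(t)$ is the total work if the process is stopped at time $t$ and the trap is sent directly to $\lambda_f$. The function $w_-=w_++2\lambda_fa$ is the same quantity for the mirrored process.

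We call the pair $(g,a)$ *admissible* if, for all $t\in[0,t_f]$,

$$\text{(i)}\ \ |g(0)|=|\lambda_f-g(t_f)|,\qquad \text{(ii)}\ \ E(t)\ge0,\qquad \text{(iii)}\ \ w_\pm(t)\ge w_+(t_f). \tag{6}$$

**Theorem 2.** *Fix $\lambda_f>0$ and $t_f>0$.*

*(a) Every fluid has an optimal protocol. Every optimal pair $(\lambda,x)$ of a fluid is admissible, and so is every uniform limit of such pairs.*

*(b) For every admissible pair $(g,a)$ and every $\eta>0$, there is a fluid with $n=2$, at a sufficiently small temperature $T>0$, all of whose optimal pairs satisfy*

$$\sup_{0<t<t_f}\big(|\lambda(t)-g(t)|+|x(t)-a(t)|\big)<\eta .$$

Consider any relation between $\lambda$ and $x$, at fixed $\lambda_f$ and $t_f$, that holds for the optimal processes of all fluids and is preserved under uniform limits. By Theorem 2 it is a consequence of (6). Relations that uniform limits do not preserve, such as the end velocities in (4), are outside this statement.

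The separate constraints on the protocol and on the trajectory are simple.

**Corollary.** *A function $g\in C[0,t_f]$ is a uniform limit of optimal protocols of fluids if and only if $|g(0)|=|\lambda_f-g(t_f)|$. A function $a$ is a uniform limit of their optimal mean trajectories if and only if $a\in H^1$, $a(0)=0$ and*

$$\int_0^{t_f}\dot a^2\,dt+\tfrac12[\lambda_f-a(t_f)]^2\le\tfrac12\lambda_f^2 . \tag{7}$$

As an example, take $a=ct$ with $c=\lambda_f/[4(1+t_f)]$. Let $g$ decrease in any continuous manner from $3\lambda_f/4$ to $\lambda_f/4$. Since $a+\dot a\le g\le\lambda_f$, this pair is admissible. To any accuracy, there is therefore a fluid in which the best strategy is to jump forward, drift backward and jump forward again. The two theorems together also show that $\Delta_f=-\Delta_0\neq0$ occurs, so the absolute values in (4) are needed.

We outline the proof, whose details are in Appendices B and C. Condition (i) is Theorem 1, and (ii) is a form of the second law. Condition (iii) holds because the controller may wait and then run only an initial part of the protocol or of its mirror image.

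For the converse, we build a medium whose internal variable $s$ advances only while the particle stays near $a(s)$. Condition (ii) allows this medium to be passive. Condition (iii) makes it unprofitable to stop before $s$ reaches $t_f$. Condition (i) allows one Hamilton–Jacobi inequality, with a single constant, to be sharp at both ends. This inequality proves global optimality and uniqueness. Such certificates are a standard tool of inverse optimal control [16].

We finally convert this noise-free medium into a fluid, using the idea that a flow with a strict Lyapunov function is a gradient flow for a suitable mobility [17]. An estimate from the proof of Theorem 1 gives uniform convergence up to the endpoints.

## IV. Application to the minimal work

For a given fluid and distance, let $W^*(t)$ be the minimal work at duration $t$. Let $\Delta(t)$ be the common jump magnitude of any optimal protocol of that duration.

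**Theorem 3.** *In every fluid, with physical units restored,*

$$W^*(t_f)=\frac{\kappa^2}{\gamma}\int_{t_f}^\infty\Delta(t)^2\,dt,\qquad \int_0^\infty\Delta(t)^2\,dt=\frac{\gamma\lambda_f^2}{2\kappa}. \tag{8}$$

The proof is given in Appendix D. A fluid can redistribute the squared jump among different durations, but it cannot change the total. For a viscous liquid in our units, $\Delta(t)=\lambda_f/(2+t)$ and $W^*(t_f)=\lambda_f^2/(2+t_f)$ [1], in agreement with (8). For linear media, the link between $dW^*/dt_f$ and a squared endpoint value is analogous to Krein's identity for truncated convolution equations [18].

## V. Conclusion & Outlook

The time-reversal symmetry of Ref. [3] has two parts of different generality. Equality of the jump magnitudes holds in all media (1), whatever their nonlinearity, activity or noise level. The symmetry in between can fail in an arbitrary way, even in a passive, homogeneous, mirror-symmetric fluid. A numerical or experimental search in an unknown medium may therefore impose equal jump magnitudes. Any stronger constraint on the protocol that is closed under uniform limits excludes the optimum of some fluid.

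Our converse uses a configuration-dependent mobility and a small ratio $k_BT/\kappa\lambda_f^2$. The classification at a fixed value of this ratio remains open, as do those for constant mobilities and for inertial particles.

## Appendix A: Proof of: Optimality ⇒ Equal jumps

### 1. A conservation law

Consider (1) with an arbitrary constant vector $e$ and a control $u$ in place of $\lambda$. Let $L$ be the generator for $u=0$, and put $\partial_e=e\cdot\nabla$. Let $\ell$ be linear, and let $G$ be any smooth function with bounded derivatives of positive order.

**Lemma 1.** *Every critical point $u\in L^2$ of*

$$I[u]=\langle\ell\rangle_{t_f}+\int_0^{t_f}\big(u^2-u\langle G\rangle_t\big)\,dt$$

*belongs to $C^1[0,t_f]$ and satisfies*

$$2u(t_f)=\langle G-\partial_e\ell\rangle_{t_f},\qquad u(0)^2=u(t_f)^2-\langle L\ell\rangle_{t_f}. \tag{A1}$$

*For fixed $e$ and $\ell$, its $C^1$ norm is controlled by upper bounds on $t_f$, $\|u\|_{L^2}$, the initial second moment, $|B(0)|$, $|G(0)|$, $\sup|\Sigma|$, and the first and second derivatives of $B$, $\Sigma$ and $G$.*

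*Proof.* Define

$$\psi(t,z)=\mathbb E\Big[\ell(Z_{t_f})-\int_t^{t_f}u(t')G(Z_{t'})\,dt'\ \Big|\ Z_t=z\Big],\qquad \chi=G-\partial_e\psi .$$

We use the standard differentiability theory of stochastic equations [19]. The solution is smooth in its initial point in every $L^p$. The moments of its $j$th derivative are bounded in terms of the derivatives of orders $1,\dots,j$ of the coefficients, so the additive drift $ue$ does not enter these bounds. Hence all spatial derivatives of $\psi$ of positive order are bounded and continuous in $(t,z)$.

A variation $\delta u$ changes $Z_t$ by $\int_0^tJ_{t',t}\,e\,\delta u(t')\,dt'$, where $J$ is the Jacobian of the flow. The Markov property then gives $\delta I=\int(2u-\langle\chi\rangle_t)\,\delta u\,dt$. At a critical point,

$$2u(t)=\langle\chi\rangle_t. \tag{A2}$$

Thus $u$ is continuous, and $\psi$ is a classical solution of the backward equation

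$$(\partial_t+L)\psi=u\chi,\qquad \psi(t_f,\cdot)=\ell .$$

Itô's formula reads $\frac{d}{dt}\langle\varphi\rangle=\langle(\partial_t+L+u\partial_e)\varphi\rangle$. We apply it to $\chi$ and to $L\psi$. All terms grow at most quadratically and are integrable. Since $\partial_t\chi=\partial_eL\psi-u\,\partial_e\chi$, we obtain

$$2\dot u=\langle L\chi+\partial_eL\psi\rangle,\qquad \frac{d}{dt}\langle L\psi\rangle=u\,\langle L\chi+\partial_eL\psi\rangle . \tag{A3}$$

Therefore $u\in C^1$, and $u^2-\langle L\psi\rangle$ is constant. Stationarity gives $\langle L\psi\rangle_0=0$, which proves (A1).

Finally,

$$L\chi+\partial_eL\psi=LG+\partial_eB\cdot\nabla\psi+\tfrac12\,\partial_e(\Sigma\Sigma^{\mathsf T}):\nabla^2\psi .$$

The $C^1$ bound follows from (A2), (A3) and Gronwall's bound on the second moment of $Z$. ∎

### 2. Overdamped particle

By (2), Lemma 1 applies with $u=\lambda$ and $\ell=-\lambda_fX$. Here $L\ell=\lambda_fG$, and (A1) gives $\langle G\rangle_{t_f}=2\lambda(t_f^-)-\lambda_f$. Hence

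$$\Delta_0^2=\lambda(t_f^-)^2-\lambda_f\,[2\lambda(t_f^-)-\lambda_f]=\Delta_f^2 .$$

The end velocities follow from $\dot x=\lambda-\langle G\rangle$, because stationarity gives $\langle G\rangle_0=0$. This proves Theorem 1(a).

### 3. Inertial particle

For a smooth protocol, put $u(t)=m^{-1}\int_0^t\lambda\,dt'$, $u_f=u(t_f)$ and $\hat V=V-u$. The process $(X,\hat V,Y)$ has the form required in Lemma 1, with $e=(1,-1/m,0,\dots,0)$.

Let $\hat G=-X-\hat V-f$. Then $m\,d\langle\hat V\rangle/dt=\langle\hat G\rangle-u$. Integrating $\int\lambda\dot x=m\int\dot u\,(\langle\hat V\rangle+u)$ by parts gives

$$W=\frac{\lambda_f^2+mu_f^2}{2}+\langle\ell\rangle_{t_f}+\int_0^{t_f}\big(u^2-u\langle\hat G\rangle\big)dt,\qquad \ell=-\lambda_fX+mu_f\hat V .$$

This functional extends continuously to independent variables $(u,u_f)\in L^2\times\mathbb R$, among which the smooth protocols are dense. These pairs are the impulsive protocols of Theorem 1(b).

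At an optimum, Lemma 1 gives $u\in C^1$. Thus $\lambda=m\dot u$ is continuous apart from the kicks $P_0=mu(0^+)$ and $P_f=m[u_f-u(t_f^-)]$.

Variation of $u_f$ gives $\langle\hat V\rangle_{t_f}=-u_f$. The first equation of (A1) reads $2u(t_f^-)=\langle\hat G\rangle_{t_f}+\lambda_f+u_f$. Consequently

$$\langle L\ell\rangle_{t_f}=u_f\big(\lambda_f+\langle\hat G\rangle_{t_f}\big)=u_f\,[2u(t_f^-)-u_f].$$

The second equation of (A1) now gives $P_0^2=P_f^2$. ∎

## Appendix B: Proof of: Optimality ⇒ Admissibility

### 1. Second law

We show that (ii) holds for every protocol in a fluid, using the usual comparison with a reversed process [20]. By continuity in $L^2$, we may take $\lambda$ smooth.

Let $\mathbb P^\lambda$ be the path law on $[0,t]$. The stationary law $\mathbb P^0$ is invariant under time reversal. Girsanov's formula gives

$$T\ln\frac{d\mathbb P^\lambda}{d\mathbb P^0}=\frac12\int_0^t\lambda\,(G\,dt'+dX)-\frac14\int_0^t\lambda^2dt'.$$

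Put $\mu=\lambda-2\dot x$, which is $C^1$, and $c=x(t)$. The measure $\pi_c=e^{(cX-c^2/2)/T}\pi$ is normalized, since $X$ is Gaussian with variance $T$. Run the protocol $\mu(t-\cdot)$ from $\pi_c$, reverse the paths, and call the resulting law $\mathbb Q$. Then

$$T\ln\frac{d\mathbb Q}{d\mathbb P^0}=cX_t-\frac{c^2}{2}+\frac12\int_0^t\mu\,(G\,dt'-dX)-\frac14\int_0^t\mu^2dt'.$$

Under $\mathbb P^\lambda$ we have $\langle G\rangle+\dot x=\lambda$ and $\langle G\rangle-\dot x=\mu$. Positivity of the relative entropy yields

$$0\le T\,D_{\rm KL}(\mathbb P^\lambda\|\mathbb Q)=\frac14\int_0^t(\lambda^2-\mu^2)\,dt'-\frac{x(t)^2}{2}=E(t).$$

### 2. Existence and bounds

Equation (2) can be written as

$$W=E(t_f)+\int_0^{t_f}\dot x^2dt+\tfrac12[\lambda_f-x(t_f)]^2. \tag{B1}$$

Hence $W[\lambda]\le W[0]=\lambda_f^2/2$ implies $\|\dot x\|_{L^2}\le\lambda_f$, which also bounds $\sup|x|$. The protocol cancels from the equation

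$$d(Z-xe)=[B(Z)+\langle G\rangle e]\,dt+\Sigma\,d\xi .$$

Gronwall's inequality therefore bounds $\sup_t\langle|Z|^2\rangle$, and then also the $L^2$ norm of $\lambda=\dot x+\langle G\rangle$. These bounds depend only on $\lambda_f$ and on upper bounds for $t_f$, $|B(0)|$, $|\nabla B|$, $|\Sigma|$ and the initial second moment.

A minimizing sequence thus has a weakly convergent subsequence $\lambda_j$. The primitives $\int_0^t\lambda_j\,dt'$ converge uniformly. By Gronwall's inequality, the processes converge in mean square, uniformly in time. All terms of (2) then converge, except for $\int\lambda_j^2\,dt$, which is lower semicontinuous. The limit is therefore optimal.

### 3. Early termination and limits

Let $\lambda$ be optimal. Hold the trap at $0$ for a time $t_f-t$, run $\pm\lambda$ for a time $t$, and jump to $\lambda_f$. By stationarity and mirror symmetry, this costs $w_\pm(t)$. Optimality gives (iii), and Theorem 1 gives (i).

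Suppose that optimal pairs $(\lambda_j,x_j)$ of possibly different fluids converge uniformly to $(g,a)$. Since $\|\dot x_j\|_{L^2}\le\lambda_f$, we have $a\in H^1$ and $\dot x_j\rightharpoonup\dot a$. Then $\int_0^t\lambda_j\dot x_j$ converges, and $\int_0^t\dot a^2\le\liminf\int_0^t\dot x_j^2$. All three conditions pass to the limit. This proves Theorem 2(a). ∎

## Appendix C: Proof of: Admissibility ⇒ Limit of optimal processes

### 1. Reduction to regular pairs

We call a smooth pair $(g,a)$ *regular* if it has the following two properties. First, for some $v$ and $v_f$ with $v^2=v_f^2=h>0$,

$$a=vt,\quad g=v(1+2t)\qquad\text{near }t=0, \tag{C1}$$

$$\dot a=v_f,\quad g=\lambda_f-v_f(1+t_f-t)\qquad\text{near }t=t_f. \tag{C2}$$

Second, the inequalities are strict: $E>0$ on $(0,t_f]$, $w_+>w_+(t_f)$ on $[0,t_f)$, and $w_->w_+(t_f)$ on $[0,t_f]$.

**Lemma 2.** *Every admissible pair is a uniform limit of regular pairs.*

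*Proof. Step 1: we may assume $a\not\equiv0$.* Suppose that $a\equiv0$. If $0<g<\lambda_f$ on some closed interval, let $a$ rise there with a small constant slope. The new pair is admissible.

Otherwise $g$ never equals $\lambda_f/2$, so $g(0)+g(t_f)\ne\lambda_f$. Condition (i) then forces $g(t_f)=g(0)+\lambda_f$. After adding a small constant to $g$, we have either $g>\lambda_f$ everywhere or $g<0$ everywhere, and also $g(t_f)\neq-\lambda_f$. In both cases $1-\lambda_f/g>0$ and $|g(0)|>\lambda_f$.

Let $\zeta$ rise linearly from $0$ to $1$ on $[0,\delta]$, stay constant, and fall linearly to $\delta$ on $[t_f-\delta,t_f]$. Set $\dot a=\alpha\dot\zeta/g$ with $\alpha>0$. As $\delta\to0$,

$$a(t_f)/\alpha\to\lambda_f/[g(0)g(t_f)]>0 .$$

For small $\delta$ we therefore have $w_+(t_f)=\lambda_f^2/2+\alpha\delta-\lambda_fa(t_f)<w_\pm(0)$ and $w_-(t_f)>w_+(t_f)$.

Moreover, $\dot w_\pm=\alpha\dot\zeta\,(1\mp\lambda_f/g)$. Both functions increase on the first ramp. On the last ramp, $w_+$ decreases and $w_-$ is monotone. This gives (iii). For fixed $\delta$ we have $E=\alpha\zeta-O(\alpha^2t)$, which gives (ii) for all small $\alpha$.

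*Step 2: pauses.* For small $\beta>0$, replace the pair by

$$g\big(t/(1-\beta)\big),\qquad (1-2\beta)\,a\big(t/(1-\beta)\big),\qquad 0\le t\le(1-\beta)t_f .$$

At corresponding times, $w_\pm-\lambda_f^2/2$ is multiplied by $1-2\beta$, and $E$ becomes

$$(1-2\beta)\Big[E+\beta a^2+\frac{\beta}{1-\beta}\int_0^t\dot a^2\,dt'\Big].$$

Place this piece in the middle of $[0,t_f]$ and extend it by constants. The resulting pair is admissible and has $E(t_f)>0$. By (iii) at $t=0$,

$$\lambda_fa(t_f)\ge\int_0^{t_f}g\dot a\,dt\ge E(t_f)>0 .$$

At each end there is now a *pause* on which $\dot a=0$. Changing $g$ during a pause affects neither $E$ nor $w_\pm$.

*Step 3: the two ends.* By (i), we can choose $v$ near $g(0)$ and $v_f$ near $\lambda_f-g(t_f)$ with $v^2=v_f^2=h>0$. Impose (C2) on $[t_f-\tau',t_f]$, keeping $a$ continuous, and join $g$ continuously within the preceding pause. For small $\tau'$ we have $E>0$, $a>0$ and $\dot w_+\le-h$ on this interval. Hence $w_+$ on $[0,t_f-\tau']$, and $w_-$ on $[0,t_f]$, exceed $w_+(t_f)$ by a positive margin.

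Next impose (C1) on $[0,\tau'']$. Add $v\tau''$ to $a$ at all later times and to $g$ on the middle piece, and join $g$ within the pauses. Then $E=ht^2/2$ on $[0,\tau'']$. The increments of $E$ on the middle piece are unchanged, as is $\dot w_+$ on the last interval. All other changes of $E$ and $w_\pm$ are $O(\tau'')$. For small $\tau''$, all the strict inequalities hold.

Finally, approximate $(g,a)$ in $C^0\times H^1$ by smooth pairs that agree with it on fixed neighborhoods of both ends. This preserves the strict inequalities. ∎

### 2. A noise-free medium

In this and the next subsection, $z=(x,s)$ denotes a point of the plane.

**Lemma 3.** *For every regular pair there are smooth functions $U\ge0$ and $\sigma_+\ge0$ on $\mathbb R^2$ with the following properties.*

1. *$U(-z)=U(z)$, $U(0)=0$, and $U$ is constant outside a compact set.*
2. *The support $K$ of $\sigma_+$ is compact and disjoint from $-K$, and $\partial_sU\le0$ on $K$.*
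3. *Put $\sigma(z)=\sigma_+(z)-\sigma_+(-z)$. For the system*
$$\dot x=\lambda-x-\partial_xU,\qquad \dot s=\sigma,\qquad z(0)=0, \tag{C3}$$
*the unique optimal protocol is $g$, and its trajectory is $x=a$.*

We construct $U$ and $\sigma_+$ here and prove property 3 in the next subsection.

*Constants.* Put $F=g-a$, $A(t)=\int_0^tF\dot a\,dt'$, $w^*=w_+(t_f)$ and $a_f=a(t_f)$. Then

$$E=A-\int_0^t\dot a^2\,dt',\qquad w_\pm=A+\tfrac12(\lambda_f\mp a)^2 .$$

Continue the pair by (C2) slightly beyond $t_f$. Choose $0<t_1<t_2<t_f<t_3$ and $\varrho>0$ such that (C1) holds on $[0,t_1]$, (C2) holds on $[t_2,t_3]$, $E>0$ on $(0,t_3]$, and

$$w_+\ge w^*+\varrho\ \text{ on }[0,t_2],\qquad w_-\ge w^*+\varrho\ \text{ on }[0,t_3]. \tag{C4}$$

Fix $\tau>0$ with

$$4\tau<t_1,\qquad (6h+1+3\lambda_f|v|)\,\tau<\varrho. \tag{C5}$$

Fix smooth auxiliary functions as follows, with $c$, $k$ and $\omega$ taking values in $[0,1]$:

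- $c(s)=1$ for $s\le t_1$, and $c(s)=0$ for $s\ge t_2$.
- $k(s)=0$ for $s\le2\tau$, and $k(s)=1$ for $s\ge3\tau$.
- $\omega(s)=1$ for $s\le t_f$, and $\omega(s)=0$ for $s\ge(t_f+t_3)/2$.
- $d(s)=0$ for $s\le\tau$, $d'(s)>0$ for $s>\tau$, and $d(t_3)<\min\{\tau,\min_{[\tau,t_3]}E\}$.
- $s^*(t)$ is nondecreasing on $\mathbb R$, vanishes for $t\le\tau/4$, and equals $t$ for $t\ge\tau/2$.

The *reference path* is $(a(t),s^*(t))$ for $0\le t\le t_f$.

Last, choose a small $\epsilon>0$ and a smooth $\theta:\mathbb R\to[0,1]$, supported in $[-\epsilon,\epsilon]$, with $\theta(0)=1$. Constants in $O(\epsilon)$ may depend on all earlier choices, but not on $\epsilon$ or $\theta$.

*The function $S$.* For $0\le s\le t_3$, write $r=x-a(s)$ and define

$$S(x,s)=A(s)+hs+[F(s)+\dot a(s)]\,r+\tfrac12c(s)\,r^2 .$$

Substituting (C1) and (C2) gives

$$S=2vx+\tfrac12x^2\qquad(s\le t_1), \tag{C6}$$

$$S+\tfrac12(\lambda_f-x)^2=w^*+ht_f+\tfrac12(x-a_f)^2\qquad(s\ge t_2). \tag{C7}$$

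Thus $\partial_sS=0$ in both ranges. This is where $v^2=v_f^2$ is used.

For every $s$, the derivative at fixed $x$ satisfies $\partial_sS=h-\dot a(s)^2$ at $r=0$. Hence

$$\nu(x,s)=\frac{h}{\dot a(s)^2+\partial_sS}=1+O(r)$$

is smooth and positive for small $|r|$. It equals $1$ when $s\le t_1$ or $s\ge t_2$. Below, products containing $\theta$ or $\omega$ are extended by zero.

*The drift.* Define

$$\sigma_+=\begin{cases}\dot s^*(x/v)\;\theta\big(v[s^*(x/v)-s]\big)^2,& s\le2\tau,\\[2pt] \theta(r)^2\,\nu\,\omega(s),& s\ge\tau .\end{cases} \tag{C8}$$

For $\epsilon<|v|\tau/2$, both formulas equal $\theta(x-vs)^2$ on the overlap. The support $K$ is compact. On $K$ we have $s\ge-\epsilon/|v|$, and $x/v\ge\tau/4$ whenever $s\le t_1$. Hence $K\cap(-K)=\emptyset$. The reference path satisfies $\dot s=\sigma$.

Let $N$ be the union of $K$, the reference path and their mirror images. Let $\Omega$ be the open $\epsilon$-neighborhood of $N$. On $\Omega$ we have $|s|<t_3$ and

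$$r=O(\epsilon)\ \text{ if }s\ge\tau,\qquad |x|\le3|v|\tau+O(\epsilon)\ \text{ if }|s|\le3\tau. \tag{C9}$$

*The potential.* For $0\le s\le t_3$, put

$$\phi_1=\int_0^s(h+\dot a^2)\,dt+2\dot a(s)\int_0^r\theta(r')\sqrt{\nu(a(s)+r',s)}\;dr',$$

$$\phi=2\,[1-k(s)]\,|vx|+k(s)\,\phi_1+d(s).$$

Extend $\phi$ to $|s|\le t_3$ by $\phi(-z)=\phi(z)$. It is smooth except at points with $x=0$ and $|s|\le3\tau$.

On $\Omega$, define an even function by $U_0=x^2/2$ for $|s|\le\tau$ and $U_0=S-\phi$ for $s\ge\tau$. By (C9), $vx>0$ on $\Omega$ when $\tau\le s\le t_1$. By (C6), $U_0=x^2/2-d(s)$ for $\tau\le s\le2\tau$. Hence $U_0$ is smooth.

For $s\ge\tau$, (C9) gives $U_0=E(s)-d(s)+O(\epsilon)$. Thus $U_0\ge0$ on $\Omega$ for small $\epsilon$.

We next check the sign of $\partial_sU_0$ on $K$. For $s\le2\tau$, we have $-\partial_sU_0=d'\ge0$. For $s\ge2\tau$, we have on $K$

$$\partial_s\phi_1=h+\dot a^2-2\dot a^2\theta(r)+O(\epsilon),\qquad \partial_sS=h-\dot a^2+O(\epsilon).$$

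No derivative of $\theta$ occurs here. For $2\tau\le s\le3\tau$ we also have $\partial_sS=0$ and $\phi_1-2|vx|=O(\epsilon)$. Therefore

$$-\partial_sU_0=d'(s)+2k\,\dot a^2\,[1-\theta(r)]+O(\epsilon).$$

This is positive for small $\epsilon$, because $d'$ has a positive minimum on $[2\tau,t_3]$.

Take an even smooth cutoff $\chi$ with values in $[0,1]$, compactly supported in $\Omega$ and equal to $1$ near $N$. Take $C_0>\max\{w^*,\sup_\Omega U_0\}$ and set

$$U=\chi U_0+(1-\chi)\,C_0 .$$

Properties 1 and 2 hold. In addition, $U\ge U_0$ on $\Omega$, and $U=C_0$ outside $\Omega$.

### 3. Optimality and uniqueness

Consider any $L^2$ protocol in (C3), with endpoint $z_f=(x_f,s_f)$. By (C8), its path stays in $|s|<t_3$. With $D=-\sigma\,\partial_sU\ge0$, its work is

$$W=\tfrac12(\lambda_f-x_f)^2+U(z_f)+\int_0^{t_f}(\dot x^2+D)\,dt. \tag{C10}$$

Put $p=\partial_x\phi/2$, with the convention $\operatorname{sgn}0=0$, and $R=h+D-p^2-\sigma\,\partial_s\phi$. Since $\dot x=0$ almost everywhere on $\{x=0\}$, the chain rule applies and gives

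$$\dot x^2+D=\frac{d\phi}{dt}-h+(\dot x-p)^2+R\qquad\text{a.e.} \tag{C11}$$

For $|s|\le3\tau$, we have $\sigma\,\partial_s(U+\phi)=0$ and $|p|\le|v|$. For $s\ge3\tau$, we have $p=\theta\dot a\sqrt\nu$ and $\sigma\,\partial_s(U+\phi)=\theta^2\nu\,\partial_sS$, because $\partial_sS=0$ wherever $\omega\neq1$. The definition of $\nu$ then yields

$$R=\begin{cases}h-p^2,&|s|\le3\tau,\\ h\,(1-\theta^2),&|s|\ge3\tau,\end{cases} \tag{C12}$$

where $\theta$ is evaluated at the mirror point if $s<0$. In particular, $R\ge0$.

We distinguish four cases. The error terms are uniform over all protocols, and $\epsilon$ is taken sufficiently small.

*Case 1: $z_f\notin\Omega$.* Then $W\ge C_0>w^*$.

*Case 2: $z_f\in\Omega$ and $|s_f|\le3\tau$.* By (C9), (C4) at $t=0$, and (C5),

$$W\ge\tfrac12\lambda_f^2-\lambda_f|x_f|\ge w^*+\varrho-3\lambda_f|v|\tau-O(\epsilon)>w^* .$$

*Case 3: $z_f\in\Omega$, $|s_f|>3\tau$ and $s_f<t_2$.* Write $s_f=\pm b$ with $b>0$, and let $t'$ be the first time at which $|s|=3\tau$. After $t'$, $|s|$ is nondecreasing. We claim that

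$$\int_{t'}^{t_f}\theta^2\,dt\le b+O(\epsilon).$$

This is trivial if $b\ge t_f$. Otherwise $\omega=1$ along the path, so $|\dot s|=\theta^2[1+O(\epsilon)]$, and the claim follows by integration.

By the definition of $\phi$, we have $\phi(z(t'))\le(6h+1)\tau+O(\epsilon)$. By (C9), $x_f=\pm a(b)+O(\epsilon)$ and $(U_0+\phi)(z_f)=A(b)+hb+O(\epsilon)$. Discard the nonnegative integral over $[0,t']$ in (C10), and use (C11) and (C12) on the rest. This gives

$$\begin{aligned}W&\ge\tfrac12(\lambda_f-x_f)^2+(U_0+\phi)(z_f)-\phi(z(t'))-h\int_{t'}^{t_f}\theta^2dt\\ &\ge w_\pm(b)-(6h+1)\tau-O(\epsilon)>w^*,\end{aligned}$$

by (C4) and (C5).

*Case 4: $z_f\in\Omega$ and $s_f\ge t_2$.* Integrate (C11) from $0$, where $\phi=0$, and use (C7). We find

$$W\ge w^*+\tfrac12(x_f-a_f)^2+\int_0^{t_f}\big[(\dot x-p)^2+R\big]\,dt\ \ge\ w^* .$$

Thus $W\ge w^*$ for every protocol. Along the reference path, $p=\dot a$ for $t>0$, and $\partial_xU=F-\dot a$. This path is therefore generated by $\lambda=g$, whose work is $w^*$.

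Conversely, $W=w^*$ requires Case 4, with $\dot x=p$ and $R=0$ almost everywhere. On an initial time interval we have $|s|<2\tau$, so $p=|v|\operatorname{sgn}x$. There $R=0$ forces $x\ne0$ almost everywhere, and hence $d|x|/dt=|v|$. Thus $x=\pm vt$ and $s=\pm s^*(t)$ initially.

The vector field $(p,\sigma)$ is odd, and it is smooth near the reference path for $t>0$. By uniqueness for ordinary differential equations, the whole path is the reference path or its mirror image. The latter ends at $s=-t_f$ and is excluded. Hence $\lambda=g$, and Lemma 3 is proved. ∎

### 4. Passage to a fluid

The sets $K$, $-K$ and $\{0\}$ are compact and disjoint. We can therefore choose a smooth even function $\Phi$ that is positive away from $0$, equals $x^2+s^2$ near $0$ and outside a compact set, and satisfies $\partial_s\Phi=-1$ near $K$. To obtain it, patch $x^2+s^2$ with $C\mp s$ near $\pm K$, for a large constant $C$.

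For $0<\delta<1$, define

$$U_\delta=U+\delta\,\Phi,\qquad M_\delta=\delta-\frac{\sigma}{\partial_sU_\delta},$$

where the quotient is zero outside $K\cup(-K)$. Since $\partial_sU_\delta\le-\delta$ on $K$, the function $M_\delta$ is smooth, even and at least $\delta$.

Introduce a bath particle $X_b$, and let $Y=(X_b,s)$. In (3), use the potential $U_\delta$ and the mobility $\operatorname{diag}(\delta,M_\delta)$, both evaluated at $(X-X_b,s)$. For every $T>0$ this is a fluid, with $\mathsf R=-\mathbb 1$. Its drift is

$$B_\delta=\big(-X-\partial_xU_\delta,\ \ \delta\,\partial_xU_\delta,\ \ \sigma-\delta\,\partial_sU_\delta+T\,\partial_sM_\delta\big).$$

The energy $X^2/2+U_\delta(X-X_b,s)$ grows quadratically and has its only global minimum at the origin. We may therefore choose $T=T_\delta>0$ so small that the Gibbs second moment is at most $\delta$. We also require that the $C^2$ norms of $T\partial_sM_\delta$ and of the noise matrix be at most $\delta$.

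With this choice, the first and second derivatives of all coefficients are bounded uniformly in $\delta$. Moreover,

$$|B_\delta(Z)-B_0(Z)|\le C\delta\,(1+|Z|),\qquad B_0=(-X-\partial_xU,\ 0,\ \sigma).$$

The noise-free system with drift $B_0$, started at the origin, is (C3). By Gronwall's inequality, the processes converge to its solution in mean square, uniformly in time and on bounded sets of protocols in $L^2$. By (2), the work functionals $W_\delta$ converge to the work $W_0$ of (C3), uniformly on such sets.

Let $\lambda_\delta$ be any optimal protocols of these fluids. Appendix B 2 bounds them uniformly in $L^2$, and Lemma 1 then bounds them uniformly in $C^1[0,t_f]$. By the Arzelà–Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which they converge uniformly to some $\lambda$.

Passing to the limit in $W_\delta[\lambda_\delta]\le W_\delta[g]$ gives $W_0[\lambda]\le W_0[g]$. Lemma 3 implies $\lambda=g$. Hence all optimal protocols converge uniformly to $g$, and their mean trajectories converge uniformly to $a$. Together with Lemma 2, this proves Theorem 2(b). ∎

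## Appendix D: Proofs of the corollary and the sum rule

### 1. Corollary

Necessity follows from Theorem 2(a). For (7), use the identity (B1) together with $E(t_f)\ge0$ and $w_+(t_f)\le w_+(0)$.

If $g$ satisfies (i), then $(g,0)$ is admissible. This proves the statement on protocols and also covers the trajectory $a\equiv0$.

Let $a\not\equiv0$ satisfy (7). Multiplying $a$ by a factor slightly below one makes (7) strict. By approximation in $H^1$, we may further assume that $a$ is smooth, with $\dot a\neq0$ at both ends. Put

$$\bar w_\pm(t)=\int_0^t\dot a^2\,dt'+\tfrac12[\lambda_f\mp a(t)]^2 .$$

Choose $\delta>0$ such that $\bar w_\pm\ge\bar w_+(t_f)$ on $[0,\delta]$, and such that $\dot a\ne0$ within $\delta$ of either end. Since (7) forces $a(t_f)>0$, there is a constant $C>0$ with $\bar w_\pm(t)\ge\bar w_+(t_f)-C(t_f-t)$.

Take a smooth function $\mathcal E\ge0$ that vanishes at $0$ and $t_f$, is constant on $[\delta,t_f-\delta]$, and is at least $C(t_f-t)$ on $[\delta,t_f]$. Set $g=a+\dot a+\dot{\mathcal E}/\dot a$, where the last term is zero on the middle interval. Then $E=\mathcal E$ and $w_\pm=\mathcal E+\bar w_\pm$, so (ii) and (iii) hold.

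Step 2 of Lemma 2 preserves these two conditions and creates pauses at both ends, with an arbitrarily small change of $a$. Within the pauses, $g$ can be changed to satisfy (i). Theorem 2(b) now applies. ∎

### 2. Sum rule

The function $W^*$ is nonincreasing, since the controller may wait before starting.

Take an optimal protocol of duration $t$, and continue it with the constant value $\lambda(t^-)$. Its function $w_+$ is $C^1$ and satisfies $w_+\ge W^*$, with equality at $t$. By Appendix B 2 and Lemma 1, $|\dot w_+|$ is bounded on $[0,t]$, uniformly for bounded $t$. Hence

$$0\le W^*(t')-W^*(t)\le C(t-t')\qquad(t'<t),$$

and $W^*(0^+)=w_+(0)=\lambda_f^2/2$. Wherever $W^*$ is differentiable, it is tangent to $w_+$, so (4) gives

$$\frac{dW^*}{dt}=[\lambda(t^-)-\lambda_f]\,\dot x(t)=-\Delta(t)^2. \tag{D1}$$

It remains to show that $W^*(\infty)=0$. Suppose that the trap is held at $c$ after some bounded protocol of finite duration. By Girsanov's formula and Hölder's inequality, the law of $Z$ at the start of the hold has a density in $L^2(\pi_c)$. The semigroup at fixed $c$ is self-adjoint on $L^2(\pi_c)$, and by ellipticity its only invariant functions are the constants. The spectral theorem shows that the density tends to $1$ in $L^2(\pi_c)$. Thus $x\to c$.

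A staircase of $j$ equal steps with long holds therefore has work arbitrarily close to $\lambda_f^2/(2j)$. Hence $W^*(\infty)=0$, and integrating (D1) proves Theorem 3. ∎
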